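# An Effective Resistance Bound on the Lagrangian Jumps of Minimum k-Cardinality Cut with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum k-cardinality cut problem asks for a lightest cut with exactly $k$ edges. Its Lagrangian relaxation yields optimal cuts for two cardinalities $k_1\le k\le k_2$, which can be far apart. We bound $k_2-k_1$, for all $k$ at once and with high probability, when the weights are arbitrary numbers in $[0,U]$, $U\ge1$, perturbed by independent standard Gaussians. The bound holds on every connected graph and is expressed through effective resistances. For fixed $U$ it is sublinear in the number $m$ of edges on every bounded-degree family whose local limits are recurrent, including those that exclude a minor. For planar graphs of maximum degree $\Delta$ we obtain $k_2-k_1=O(Um\sqrt{\Delta/\log m})$, and we construct planar instances of bounded degree with $U=O(\sqrt{\log m\log\log m})$ and a linear gap. The proofs rest on a form of the Aizenman–Wehr rounding theorem for arbitrary graphs, in which resistance takes the place of dimension.

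## 1. INTRODUCTION

A cardinality constraint can turn an easy combinatorial optimization problem into a hard one. The usual remedy is to move it into the objective function with a multiplier. This works well if the size of the optimal solution changes in small steps as the multiplier varies, since all sizes inside a step are skipped.

Cut problems with such a constraint were studied in [5]. For planar graphs, Bruglieri, Maffioli and Trubian [6] gave a pseudopolynomial algorithm and a polynomial Lagrangian heuristic. They showed that the heuristic has no worst-case guarantee on the cardinality, yet the relaxation was very tight on their random instances. In this article we prove a guarantee for randomly perturbed weights and trace it to the recurrence of random walk on the graph.

Let $G=(V,E)$ be a connected simple graph with $m\ge2$ edges and weights $w\in\mathbb R^E$.

**Definition 1.** The *cut* with shore $V_1\subseteq V$ is the set $\delta(V_1)$ of edges with exactly one end in $V_1$. We identify it with its incidence vector $x$ and write $|x|$ for its cardinality. A *min k-cardinality cut* minimizes $\langle w,x\rangle$ subject to $|x|=k$.

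**Definition 2.** A cut is *$\lambda$-optimal* if it minimizes $\langle w,x\rangle-\lambda|x|$. The quantity $\mathrm{Jump}(G,w)$ is the largest value of $|x|-|x'|$ over all real $\lambda$ and all pairs $x,x'$ of $\lambda$-optimal cuts.

A $\lambda$-optimal cut is a min $|x|$-cardinality cut. For every $k$ up to the maximum cardinality of a cut, the Lagrangian dual has an optimal multiplier $\lambda$ with $\lambda$-optimal cuts of cardinalities $k_1\le k\le k_2$. Hence $k_2-k_1\le\mathrm{Jump}(G,w)$.

We admit the empty cut. Forbidding it, as in [6], only replaces the first segment of the lower convex hull of the points $(|x|,\langle w,x\rangle)$ by shorter ones. Our upper bounds therefore hold under that convention too.

The weights are
$$w_e=\bar w_e+\xi_e,\qquad \bar w_e\in[0,U],\quad U\ge1, \tag{1}$$
where the $\bar w_e$ are arbitrary and the $\xi_e$ are independent standard Gaussians. Scaling the weights or adding a common constant does not change the jump, so $U$ measures the spread of the data in units of the noise.

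The letters $C$ and $c$ in estimates denote positive absolute constants, which may change from line to line. Products of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Section 1.1 states the results. Section 2 isolates the one property of optimal cuts that we use, and Section 3 contains the main construction. We apply it to arbitrary graphs in Section 4 and to planar graphs in Section 5. Section 6 returns to the Lagrangian relaxation and gives the instance with a linear jump. The last section treats spin systems.

### 1.1. Bounds on the Jump

Give each edge unit conductance, and join each vertex $a$ to the ground with conductance $m^{-1/4}\deg(a)$. The effective resistance between $v$ and the ground is
$$R(v)=\max_{f\ne0}\frac{f(v)^2}{\sum_{ab\in E}(f(a)-f(b))^2+m^{-1/4}\sum_a\deg(a)f(a)^2}.$$
Let $p(\rho)$ be the fraction of edges whose two ends both have resistance less than $\rho$.

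**Theorem 1.** *For every connected graph with weights (1) and every $\rho\ge1$, with probability at least $1-1/m$,*
$$\mathrm{Jump}(G,w)\le Cm\left(\frac U{\sqrt\rho}+p(\rho)\right)^{1/2}.$$

**Corollary 1.** *Fix $U$. Consider a sequence of connected graphs of bounded degree with $m\to\infty$, all of whose subsequential local (Benjamini–Schramm) limits are almost surely recurrent. With weights (1), $\mathrm{Jump}(G,w)/m\to0$ in probability.*

Local limits of bounded-degree graphs are almost surely recurrent if the graphs are planar [4] or, more generally, exclude a fixed minor [17]. In the planar case we obtain a better rate.

**Theorem 2.** *For every connected planar graph of maximum degree $\Delta$ with weights (1), with probability at least $1-1/m$,*
$$\mathrm{Jump}(G,w)\le CUm\sqrt{\Delta/\log m}.$$

**Theorem 3.** *There is an infinite family of planar graphs of maximum degree at most 7, with weights (1) and $U=O(\sqrt{\log m\log\log m})$, for which $\mathrm{Jump}(G,w)\ge cm$ with probability tending to one.*

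Thus on bounded-degree planar graphs, linear jumps first become possible at $U\approx\sqrt{\log m}$, up to a factor $\sqrt{\log\log m}$. Table 1 collects the bounds.

**TABLE 1.** High probability bounds for weights (1).

| Graph class | $\mathrm{Jump}/m$ |
|---|---|
| Connected | $\le C(U/\sqrt\rho+p(\rho))^{1/2}$ |
| Bounded degree, excluded minor, fixed $U$ | $o(1)$ |
| Planar, maximum degree $\Delta$ | $\le CU\sqrt{\Delta/\log m}$ |
| Instances of Theorem 3 | $\ge c$ |

On planar graphs $\lambda$-optimal cuts can be computed in polynomial time [6], so Theorem 2 is a guarantee for the Lagrangian heuristic. On general graphs that computation is NP-hard, and Theorem 1 is a structural statement.

In [6] the good behavior on random instances is attributed to concentration of the weights of all cuts. Our mechanism is different. A linear jump is what physicists call a first-order phase transition. Imry and Ma [15] predicted, and Aizenman and Wehr [2] proved, that independent noise removes such transitions on lattices of dimension at most two.

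Rates for this effect are known for the random-field Ising model [1, 8, 10, 11], by arguments that use its monotonicity; see also [22] for the random-bond Potts model. Cuts with weights of both signs have no such monotonicity. The closest earlier result is due to Dario, Harel and Peled [9]. They treat general systems in a box of side $L$ of the square lattice and obtain an inverse power of $\log\log L$. Theorem 4 below assumes nothing about the geometry of the graph. Recurrence plays a similar role in the Mermin–Wagner theorem [7, 19].

We borrow several ideas. A test function built scale by scale from the noise goes back to the matching bound of Ajtai, Komlós and Tusnády [3], and Ding and Wirth [10] grow a set in this manner for the Ising model. Section 4 uses a crude form of the IMS localization formula [20]. Lemma 4 is a variant of the test-function constructions used to bound eigenvalues [14, 16]. The proof of Theorem 3 uses the sign reversal argument of Ding and Zhuang [12] on a graph modeled on the tree of meshes [18]. The new ingredient is a function whose level sets can be decided by querying the noise only near the level in question, so that this part of the noise can be reflected.

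## 2. AN EXCHANGE INEQUALITY FOR OPTIMAL CUTS

Let $H=(S,L)$ be a finite simple graph with $N$ vertices. To distinguish it from $G$, we call its vertices *sites* and its edges *links*. For $A\subseteq S$, let $\partial A$ be the set of links with exactly one end in $A$. The *energy* of $f\in\mathbb R^S$ is $\mathcal E(f)=\sum_{uv\in L}(f_u-f_v)^2$.

**Definition 3.** A *record* is a tuple $(\eta,x,c,r)\in\mathbb R^S\times[0,1]^S\times\mathbb R_+^L\times\mathbb R_+$, and $\eta$ is its *field*. Two records are *compatible* if for every $A\subseteq S$
$$\sum_{v\in A}(\eta_v-\eta'_v)(x_v-x'_v)\ge-c(\partial A)-c'(\partial A)-r-r'. \tag{2}$$
A *state* is a random record $(\eta,X,c,r)$ whose field is a standard Gaussian vector. Two states are *compatible* if (2) holds for all pairs of records in their supports. For such a pair we put
$$B=N+\mathbb E\|c\|^2+\mathbb E\|c'\|^2,\qquad T=\mathbb Er+\mathbb Er',$$
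and we assume that both are finite.

Condition (2) is closed, so it is enough to check it on two sets of probability one. Our aim is to show that $\mathbb EX$ and $\mathbb EX'$ are close for compatible states.

For cuts, $H$ is the subdivision of $G$: the sites are $V\cup E$, and each edge is linked to its two ends. We extend incidence vectors by zero on $V$.

**Proposition 1.** *Let the cuts $x$ and $x'$ minimize $\langle a,\cdot\rangle$ and $\langle a',\cdot\rangle$. On the two links at $e$ put $c=|a_e|$ and $c'=|a'_e|$. Then for all $A\subseteq V\cup E$,*
$$\sum_{e\in A\cap E}(a'_e-a_e)(x_e-x'_e)\ge-c(\partial A)-c'(\partial A).$$

**Proof.** Exchange the parts of the two shores that lie in $A$, and let $\tilde x,\tilde x'$ be the new cuts. By optimality,
$$\langle a,\tilde x-x\rangle+\langle a',\tilde x'-x'\rangle\ge0.$$
An edge $e$ that is on no link of $\partial A$ contributes $(a'_e-a_e)(x_e-x'_e)$ if $e\in A$, and zero otherwise. For any other edge, the contribution differs from this value by at most $|a_e|+|a'_e|$. ■

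## 3. A RANDOM FUNCTION WITH LOCALLY DECIDABLE LEVEL SETS

Fix $y\in[-1,1]^S$, an integer $q\ge1$ and numbers $s_1,\kappa,\Lambda>0$. For $1\le j\le q$ set
$$s_j=81^{1-j}s_1,\qquad \ell_j=\sqrt{\kappa s_j},$$
so that $\ell_{j+1}=\ell_j/9$. Fix also numbers $\gamma_j(v)\ge0$ with $\sum_j\gamma_j(v)\le\kappa$ for every site $v$.

**Definition 4.** A *rule* assigns measurably, to each $j$ and each vector $z$ with $|z_v|\le|y_v|$ for all $v$, a space $W^0$ of vectors supported in $\operatorname{supp}z$ and an odd map $F:W^0\to\mathbb R^S$. For every subspace $W\subseteq W^0$ and a standard Gaussian vector $g$ in $W$, we require:

- **(R1)** $|F(g)_v|\le\ell_j/2$ and $\mathbb EF(g)_v^4\le s_j^2\gamma_j(v)^2$ for all $v$;
- **(R2)** $\mathbb E\,\mathcal E(F(g))\le\Lambda s_j\dim W^0$;
- **(R3)** $\mathbb E\langle g,zF(g)\rangle\ge s_j\dim W/50$.

Sections 4 and 5 each supply a rule. Given a rule and a standard Gaussian vector $\xi\in\mathbb R^S$, we run the following procedure.

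**Algorithm 1.** *Slabs*$(\xi)$

1. Set $\varphi_0\equiv\ell_1$. For $j=1,\dots,q$ perform steps 2 to 5.
2. Draw an independent uniform offset $\omega_j\in[0,\ell_j)$. The *slabs of stage $j$* are the intervals $[\omega_j+i\ell_j,\omega_j+(i+1)\ell_j)$, $i\in\mathbb Z$. Put $\chi_j(v)=|\sin(\pi(\varphi_{j-1}(v)-\omega_j)/\ell_j)|$.
3. For each slab $I$ put $S_I=\{v:\varphi_{j-1}(v)\in I\}$. Apply the rule to $z_I=y\chi_j\mathbf 1_{S_I}$, obtaining $W_I^0$ and $F_I$.
4. Let $W_I$ consist of the vectors of $W^0_I$ that are orthogonal to all spaces $W_{I'}$ of earlier stages. The *answer* $g_I$ is the projection of $\xi$ on $W_I$.
5. For $v\in S_I$ put $d_j(v)=\chi_j(v)F_I(g_I)_v$. Set $\varphi_j=\varphi_{j-1}+d_j$.
6. Return $\varphi=\varphi_q$.

By (R1),
$$|\varphi_i-\varphi_{j-1}|\le\ell_j\quad(i\ge j),\qquad 0\le\varphi_j\le2\ell_1. \tag{3}$$

The spaces $W_I$ are mutually orthogonal, because those of the same stage have disjoint supports. We repeatedly use the following fact, which follows by induction from the independence of orthogonal Gaussian components.

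> Suppose that mutually orthogonal subspaces are chosen one after another, each determined by the projections of $\xi$ on its predecessors. Given the projections obtained so far, the remaining component of $\xi$ is standard Gaussian in the orthogonal complement.

Since $F_I$ is odd, it follows that $\varphi_j$ is a martingale. We measure the size of the construction by
$$D=\mathbb E\sum_js_j\sum_{I\text{ of stage }j}\dim W_I^0 .$$

**Lemma 1.** *We have $\mathbb E\langle\xi,y\varphi\rangle\ge D/100$ and $\mathbb E\,\mathcal E(\varphi)\le C_0\Lambda D$, where $C_0=2e^{4\pi^2}$.*

**Proof.** Condition on $\omega_j$ and the earlier stages. The vector $\xi-g_I$ is independent of $g_I$, and $F_I(g_I)$ has mean zero. By (R3),
$$\mathbb E\langle\xi,z_IF_I(g_I)\rangle=\mathbb E\langle g_I,z_IF_I(g_I)\rangle\ge s_j\dim W_I/50 .$$

An earlier space $W_{I'}$ constrains $W_I$ only if $S_{I'}$ meets $S_I$. If $I'$ has stage $j-i$, then by (3) the values of $\varphi_{j-1}$ on $S_{I'}$ lie in an interval of length $3\ell_{j-i}$. This interval meets at most $4\cdot9^i$ slabs of stage $j$. Since $\sum_{i\ge1}4\cdot9^i/81^i=1/2$, passing from the spaces $W_I^0$ to the spaces $W_I$ loses at most half of the sum that defines $D$. This proves the first bound.

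Next let $uv$ be a link and $t=|\varphi_{j-1}(u)-\varphi_{j-1}(v)|$. If $u$ and $v$ lie in the same set $S_I$, then $|\chi_j(u)-\chi_j(v)|\le\pi t/\ell_j$. Otherwise $\chi_j(u)$ and $\chi_j(v)$ are both at most $\pi t/\ell_j$. Write $e_j=\mathbb E(\varphi_j(u)-\varphi_j(v))^2$. The martingale property and (R1) give
$$e_{j-1}\le e_j\le e_{j-1}\Big(1+2\pi^2\frac{\gamma_j(u)+\gamma_j(v)}\kappa\Big)+2\,\mathbb E\sum_I\big(F_I(g_I)_u-F_I(g_I)_v\big)^2, \tag{4}$$
where $I$ runs over the slabs of stage $j$. The product of the factors in the large parentheses is at most $e^{4\pi^2}$. Summing over the links and using (R2) gives the second bound. ■

For real $\tau$ let $A_\tau=\{v:\varphi(v)>\tau\}$. A slab of stage $j$ is *near* $\tau$ if its distance from $\tau$ is at most $\ell_j$.

**Lemma 2.** *Fix $\tau$ and the offsets. For each near slab $I$, the space $W_I$ is determined by the answers of the near slabs of earlier stages. The answers of all near slabs determine $A_\tau$.*

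**Proof.** Suppose that the slab of $v$ at stage $j\ge2$ is near. Then
$$|\varphi_{j-2}(v)-\tau|\le2\ell_j+\ell_{j-1}/2\le\ell_{j-1}.$$
So the previous slab of $v$ is near, and hence so are all its earlier slabs.

By induction on $j$, the near answers before stage $j$ determine which sites have had only near slabs, together with the values of $\varphi_{j-1}$ at these sites. For a near slab $I$ of stage $j$, they therefore determine $S_I$, $z_I$ and every earlier space $W_{I'}$ with $S_{I'}\cap S_I\neq\emptyset$. Thus they determine $W_I$. The answer $g_I$ then gives $\varphi_j$ on $S_I$, which continues the induction.

If all slabs of $v$ are near, we learn $\varphi(v)$. Otherwise let $j$ be the first stage at which its slab is not near. We know $\varphi_{j-1}(v)$, and $|\varphi_{j-1}(v)-\tau|>\ell_j$. By (3), $\varphi(v)$ lies on the same side of $\tau$. ■

Let $P_\tau$ be the projection on the sum of the spaces $W_I$ with $I$ near $\tau$, and put
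$$b=\int_0^{2\ell_1}\mathbf 1_{A_\tau}\,P_\tau\xi\;d\tau .$$
The vector $b$ vanishes wherever $y$ does.

**Lemma 3.** *We have $\mathbb Eb=\mathbb E[\xi\varphi]$ and $\mathbb E\|b\|^2\le16\kappa D$.*

**Proof.** By Lemma 2, given the offsets and the near answers, $A_\tau$ is fixed and $\xi-P_\tau\xi$ has mean zero. Hence $\mathbb E[\mathbf 1_{A_\tau}P_\tau\xi]=\mathbb E[\mathbf 1_{A_\tau}\xi]$. Integration over $\tau$ gives the first claim.

Fix a site $v$, and let $g_j$ be the $v$-th coordinate of the answer of its slab at stage $j$. The levels $\tau\ge0$ near this slab form an interval, which contains $\varphi(v)$ by (3). Let $\alpha_j$ be its left end. Then
$$b_v=\sum_jg_j\big(\varphi_{j-1}(v)-\alpha_j\big)+\sum_jg_j\big(\varphi(v)-\varphi_{j-1}(v)\big).$$

The terms of the first sum are martingale differences, and $|\varphi_{j-1}(v)-\alpha_j|\le2\ell_j$. So its second moment is at most $4\kappa\sum_js_j\mathbb Eg_j^2$.

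For the second sum, put $\tilde\gamma_j=\sum_{i\ge j}81^{j-i}\gamma_i(v)$, so that $\sum_j\tilde\gamma_j\le2\kappa$. By (R1),
$$\mathbb E\,g_j^2(\varphi(v)-\varphi_{j-1}(v))^2=\sum_{i\ge j}\mathbb E\,g_j^2d_i(v)^2\le2s_j\tilde\gamma_j\,\mathbb Eg_j^2 .$$
For $i=j$ we have used the conditional Cauchy–Schwarz inequality and the Gaussian fourth moment. By the Minkowski and Cauchy–Schwarz inequalities, the second sum also has second moment at most $4\kappa\sum_js_j\mathbb Eg_j^2$.

Finally, the sum over $v$ of $\sum_js_j\mathbb Eg_j^2$ equals $\mathbb E\sum_js_j\sum_I\dim W_I\le D$. ■

Now take two compatible states and $\theta\in(0,1]$. With an independent standard Gaussian vector $\zeta$, set
$$\eta^\pm=\pm\theta\xi+\sqrt{1-\theta^2}\,\zeta .$$
Using fresh randomness, draw $(X,c,r)$ from the first state conditioned on having field $\eta^-$. Draw $(X',c',r')$ from the second state conditioned on having field $\eta^+$. Let $\mathcal Q$ denote the offsets together with all answers, and put
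$$\mathcal V=\mathbb E\big\|\mathbb E[X\mid\mathcal Q]-\mathbb EX\big\|^2+\mathbb E\big\|\mathbb E[X'\mid\mathcal Q]-\mathbb EX'\big\|^2 .$$

**Proposition 2.** *If $y$ agrees with $\mathbb EX-\mathbb EX'$ on $\operatorname{supp}y$, then*
$$D\le C\Big(\kappa\min\{\mathcal V,\theta^2N\}+\frac{\Lambda B}{\theta^2}+\frac{\ell_1T}\theta\Big).$$

**Proof.** Fix $\tau$ and the offsets. Put
$$\tilde\xi=2P_\tau\xi-\xi,\qquad\tilde\eta=\theta\tilde\xi+\sqrt{1-\theta^2}\,\zeta .$$
Passing from $\xi$ to $\tilde\xi$ reverses the component that the near slabs do not query. By Lemma 2, the triple $(A_\tau,P_\tau\xi,\tilde\eta)$ therefore has the same law as $(A_\tau,P_\tau\xi,\eta^+)$.

Draw a record $(\tilde\eta,\tilde X,\tilde c,\tilde r)$ from the second state conditioned on having field $\tilde\eta$. Since $\tilde\eta-\eta^-=2\theta P_\tau\xi$, inequality (2) for the set $A_\tau$ reads
$$2\theta\langle\mathbf 1_{A_\tau}P_\tau\xi,\;X-\tilde X\rangle\le c(\partial A_\tau)+\tilde c(\partial A_\tau)+r+\tilde r .$$
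After taking expectations we may replace the tildes by primes. We then integrate over $\tau\in[0,2\ell_1]$, using
$$\int c(\partial A_\tau)\,d\tau=\sum_{uv}c_{uv}|\varphi(u)-\varphi(v)|.$$
This gives
$$2\theta\,\mathbb E\langle b,X-X'\rangle\le\sqrt{2B\,\mathbb E\,\mathcal E(\varphi)}+2\ell_1T. \tag{5}$$

By Lemmas 1 and 3, $\langle\mathbb Eb,\mathbb EX-\mathbb EX'\rangle\ge D/100$. It remains to bound
$$\mathrm{Err}=|\mathbb E\langle b,X-\mathbb EX\rangle|+|\mathbb E\langle b,X'-\mathbb EX'\rangle| .$$
Since $b$ is determined by $\mathcal Q$, Lemma 3 gives $\mathrm{Err}\le4\sqrt{2\kappa D\mathcal V}$.

For a second bound we use Gebelein's inequality [13], which follows from the Hermite expansion: $|\mathbb Ef(\xi)h(\eta^\pm)|\le\theta\|f\|_{L^2}\|h\|_{L^2}$ whenever $\mathbb Eh(\eta^\pm)=0$. Given the offsets, $b_v$ is a function of $\xi$. Also $X_v$ and $X'_v$ have variance at most $1/4$. Hence
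$$\mathrm{Err}\le\theta\sum_v\|b_v\|_{L^2}\le4\theta\sqrt{\kappa DN}.$$

Substituting these bounds and Lemma 1 in (5) gives a quadratic inequality in $\sqrt D$, from which the claim follows. ■

## 4. THE RESISTANCE BOUND FOR ARBITRARY GRAPHS

For $\varepsilon>0$ let $Q(f)=\mathcal E(f)+\varepsilon\|f\|^2$. We use the same letter for a quadratic form and its matrix. Put
$$R_\varepsilon(v)=(Q^{-1})_{vv}=\max_{f\neq0}\frac{f_v^2}{Q(f)}\le\frac1\varepsilon .$$

**Theorem 4.** *For any two compatible states on any finite graph, and all $\varepsilon,\rho>0$,*
$$\sum_{v:\,R_\varepsilon(v)\ge\rho}(\mathbb EX_v-\mathbb EX'_v)^2\le C\sqrt{\frac{N(B+T/\varepsilon)}\rho}.$$

**Proof.** The right side decreases geometrically as $\rho$ doubles, so it suffices to treat the sites with $\rho\le R_\varepsilon(v)<2\rho$. Let $y$ equal $\mathbb EX-\mathbb EX'$ on these sites and zero elsewhere. We may assume $y\ne0$, and then $\rho\le1/\varepsilon$.

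*Spectral data.* Let $Y=\operatorname{diag}(y)$. Let $\mu_i$ be the positive eigenvalues of $YQ^{-1}Y$, with orthonormal eigenvectors $u_i$. The $u_i$ span the vectors supported in $\operatorname{supp}y$, and
$$\mu_i\le1/\varepsilon,\qquad\sum_i\mu_i=\sum_vy_v^2R_\varepsilon(v)\ge\rho\|y\|^2 .$$

The functions $f_i=Q^{-1}Yu_i/\sqrt{\mu_i}$ are $Q$-orthonormal and satisfy $Yf_i=\sqrt{\mu_i}\,u_i$. Every $f$ in their span has $(Qf)_v=0$ outside $\operatorname{supp}y$. By the maximum principle, $|f|$ attains its maximum on $\operatorname{supp}y$, where $f_v^2\le2\rho\,Q(f)$. Consequently
$$\sum_if_i(v)^2\le2\rho\qquad\text{for every site }v. \tag{6}$$

Take $s_1=1/\varepsilon$, and take $q$ so large that $s_q\le\min_i\mu_i$. Set
$$\gamma_j(v)=2\sum_if_i(v)^2\frac{\mu_is_j}{(\mu_i+s_j)^2},\qquad\kappa=K\rho,\qquad\Lambda=1,$$
where $K=16\pi^2C_0\ge400$. The $s_j$ decrease by the factor 81, so $\sum_j\mu s_j/(\mu+s_j)^2\le1$ for every $\mu>0$. By (6), $\sum_j\gamma_j(v)\le4\rho\le\kappa$.

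*The rule.* Put $Q_j=Q+Y^2/s_j$. Given $z$, let $Z=\operatorname{diag}(z)$. Since $Q_j\succeq Z^2/s_j$, the eigenvalues of $ZQ_j^{-1}Z$ are at most $s_j$. Let $W^0$ be spanned by the eigenvectors with eigenvalue at least $s_j/25$. For $g\in W^0$ put $F^0=Q_j^{-1}Zg$, and let $F(g)$ be $F^0$ with each coordinate truncated to $[-\ell_j/2,\ell_j/2]$.

We can write $Zg=Yh$, where $h$ is Gaussian with covariance at most the identity. Moreover
$$Q_j^{-1}Yu_i=\frac{s_j\sqrt{\mu_i}}{s_j+\mu_i}\,f_i .$$
Therefore $\operatorname{Var}F^0_v\le s_j\gamma_j(v)/2$, which gives (R1).

Truncation does not increase the energy, so
$$\mathcal E(F(g))\le Q_j(F^0)=\langle g,ZQ_j^{-1}Zg\rangle\le s_j\|g\|^2 .$$
This gives (R2).

Gaussian integration by parts shows that $\mathbb E\,g_vF(g)_v=(1-p_v)\,\mathbb E\,g_vF^0_v$, where $p_v=\Pr(|F^0_v|>\ell_j/2)$. By Chebyshev's inequality, $p_v\le8/K$. Since $\|ZF^0\|\le s_j\|g\|$, we get
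$$\mathbb E\langle g,zF(g)\rangle\ge\Big(\frac1{25}-\frac8K\Big)s_j\dim W,$$
which gives (R3).

*A lower bound on $D$.* Fix $j$ and $\varphi_{j-1}$. Consider two grids of slabs, with offsets $\omega_j$ and $\omega_j+\ell_j/2$. They have the same law, and their functions $\chi,\chi'$ from step 2 satisfy $\chi^4+\chi'^4\ge1/2$.

For $f\in\mathbb R^S$ and a slab $I$ of either grid, let $f^I$ be $f\mathbf 1_{S_I}$ multiplied by the function $\chi$ or $\chi'$ of that grid. The two cases considered before (4) show that, for each grid,
$$\sum_IQ_j(f^I)\le2Q_j(f)+\Pi(f),$$
where
$$\Pi(f)=\frac{2\pi^2}{\ell_j^2}\sum_{uv\in L}(\varphi_{j-1}(u)-\varphi_{j-1}(v))^2(f_u^2+f_v^2).$$

The nonzero eigenvalues of $ZQ_j^{-1}Z$ are those of the form $\|Zf\|^2$ relative to $Q_j$. Hence, for each $I$, at most $\dim W^0_I$ linear conditions on $f$ ensure that $\|z_If^I\|^2\le s_jQ_j(f^I)/25$. If we impose these conditions for all slabs of both grids, then
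$$\tfrac12\|yf\|^2\le\tfrac2{25}s_j\big(2Q_j(f)+\Pi(f)\big). \tag{7}$$

Let $n_j$ be the number of indices with $\mu_i\ge s_j$. The corresponding $f_i$ are $Q_j$-orthogonal, with $Q_j(f_i)=1+\mu_i/s_j$. On their span, $\|yf\|^2\ge s_jQ_j(f)/2$. The trace of $\Pi$ relative to $Q_j$ on this span is
$$t_j=\sum_{\mu_i\ge s_j}\frac{s_j\,\Pi(f_i)}{s_j+\mu_i}\le\frac{2\pi^2}{\kappa s_j}\sum_{uv\in L}(\varphi_{j-1}(u)-\varphi_{j-1}(v))^2\big(\gamma_j(u)+\gamma_j(v)\big).$$
So $\Pi\le Q_j$ on a subspace of the span of dimension at least $n_j-t_j$.

No nonzero $f$ in this subspace satisfies (7), because $1/4>6/25$. Thus the dimensions of the spaces $W_I^0$ of the two grids add up to at least $n_j-t_j$. We multiply by $s_j$, take expectations and sum over $j$. The left inequality in (4) and Lemma 1 give
$$2D\ge\sum_js_jn_j-\frac{16\pi^2}K\,\mathbb E\,\mathcal E(\varphi)\ge\frac1{81}\sum_i\mu_i-D .$$
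Hence $D\ge\rho\|y\|^2/243$.

*Conclusion.* We have $\ell_1=\sqrt{K\rho/\varepsilon}\le\sqrt K/\varepsilon$. Proposition 2 now yields
$$\|y\|^2\le C\Big(\theta^2N+\frac{B+T/\varepsilon}{\rho\,\theta^2}\Big).$$
Choose $\theta^4=(B+T/\varepsilon)/(\rho N)$ if this number is at most one. Otherwise the claim follows from $\|y\|^2\le N$. ■

## 5. A SHARPER BOUND FOR PLANAR GRAPHS

In a planar graph every scale contributes to $D$, whatever the vector $y$ is. This allows us to take $\theta=1$ and to control $\mathcal V$ by induction.

**Lemma 4.** *Let $H$ be planar with maximum degree at most $\Delta$, let $z\in[-1,1]^S$, and let $s>1$. There are disjoint sets $K_1,\dots,K_p\subseteq S$ and functions $h_i:S\to[0,1]$ such that*
$$\frac{\|z\|^2}{9s}-1\le p\le\frac{\|z\|^2}s,\qquad\|z\mathbf 1_{K_i}\|^2\ge s,\qquad\mathcal E(h_i)\le32\Delta .$$
*Moreover, $h_i=1$ on $K_i$, and $h_i=0$ on $K_{i'}$ for $i'>i$.*

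**Proof.** By Koebe's theorem, the sites can be represented by discs with disjoint interiors so that linked sites have tangent discs. Place a mass $z_v^2$ at the center of the disc of $v$.

While the remaining mass is at least $s$, choose a smallest closed disc that contains remaining mass at least $s$. Let $o$ be its center and $a$ its radius; $a>0$ because $s>1$. Let $K_i$ be the set of remaining sites with centers in this disc. Then delete all sites with centers within distance $2a$ of $o$.

The disc of radius $2a$ is covered by nine discs of radius less than $a$, so each step deletes mass less than $9s$. This gives the bounds on $p$.

Let $h_i$ be the function $x\mapsto\min\{1,\max\{0,2-|x-o|/a\}\}$, evaluated at the centers. Let $a_v$ be the radius of the disc of $v$. Put $t_v=\min\{1,a_v/a\}$ if that disc comes within distance $2a$ of $o$, and $t_v=0$ otherwise. Then $|h_i(u)-h_i(v)|\le t_u+t_v$ on every link. The disc of $v$ contains a disc of radius $at_v$ lying within distance $4a$ of $o$. Comparing areas gives $\sum_vt_v^2\le16$, and therefore $\mathcal E(h_i)\le32\Delta$. ■

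**Theorem 5.** *For any two compatible states on a planar graph of maximum degree at most $\Delta$, where $\Delta\ge1$, and every $\alpha\in(0,1]$,*
$$\|\mathbb EX-\mathbb EX'\|^2\le\alpha B+e^{C\Delta/\alpha}(T+1).$$

**Proof.** Let $y=\mathbb EX-\mathbb EX'$. Take any $q$ and $s_1$ with $s_q>1$, and put $\gamma_j\equiv1$, $\kappa=4q$ and $\Lambda=128\Delta$.

*The rule.* Apply Lemma 4 with $s=s_j$. Let $W^0$ be spanned by the orthonormal vectors $u_i=z\mathbf 1_{K_i}/\|z\mathbf 1_{K_i}\|$. Given $g$, start from $f=0$ and process $i=p,p-1,\dots,1$ as follows:

- if $\langle g,u_i\rangle>0$, replace $f$ by $\max\{f,2h_i-1\}$;
- if $\langle g,u_i\rangle<0$, replace $f$ by $\min\{f,1-2h_i\}$.

Put $F(g)=\sqrt{s_j}\,f$. This map is odd, and $|f|\le1$ gives (R1). On every link, $|f_u-f_v|\le2\max_i|h_i(u)-h_i(v)|$, which gives (R2). If $\langle g,u_i\rangle\ne0$, then $f$ equals its sign on $K_i$. Writing $P_W$ for the projection on $W$, we get
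$$\mathbb E\langle g,zF(g)\rangle\ge s_j\sum_i\mathbb E|\langle g,u_i\rangle|\ge s_j\sqrt{2/\pi}\sum_i\|P_Wu_i\|^2=s_j\sqrt{2/\pi}\,\dim W,$$
which gives (R3).

*One round.* At each stage, $\mathbb E\sum_I\|z_I\|^2=\|y\|^2/2$. By (3), at most $4\sqrt{s_1/s_j}$ slabs of stage $j$ contain sites. Hence $D\ge q(\|y\|^2/18-4s_1)$. Proposition 2 with $\theta=1$ now gives an absolute constant $a\in(0,1]$ such that
$$a\|y\|^2\le\mathcal V+\Delta B/q+\sqrt{s_1}\,T+s_1 . \tag{8}$$

Let $P$ be the projection on the sum of all the spaces $W_I$. Its rank is at most $\sum_j\|y\|^2/s_j\le2N/s_q$. With an independent standard Gaussian vector $\xi^*$, put
$$\xi^\circ=\xi-P\xi+P\xi^*,\qquad r^\circ=\|\xi-\xi^\circ\|_1 .$$
Given $\mathcal Q$, the vector $\xi^\circ$ is standard Gaussian. Also
$$\mathbb Er^\circ\le\sqrt{2N\,\mathbb E\operatorname{rank}P}\le2N/\sqrt{s_q}.$$
Conditionally on $\mathcal Q$, the records
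$$(-\xi^\circ,X,c,r+r^\circ)\qquad\text{and}\qquad(\xi^\circ,X',c',r'+r^\circ)$$
are therefore states. The term $r^\circ$ pays for the change of field in (2). So these states are almost surely compatible, even when they are conditioned on two independent outcomes of $\mathcal Q$.

*Induction.* Call a pair $(\alpha,\beta)$ with $0<\alpha\le1\le\beta$ *valid* if
$$\|\mathbb EX-\mathbb EX'\|^2\le\alpha B+\beta T+\beta^2$$
for all compatible states on $H$. The pair $(1,1)$ is valid because $B\ge N$.

Suppose that $(\alpha,\beta)$ is valid. Apply it to the conditional states for two independent outcomes of $\mathcal Q$, and average. By independence the left side averages to $\|y\|^2+\mathcal V$, so
$$\|y\|^2+\mathcal V\le\alpha B+\beta\big(T+4N/\sqrt{s_q}\big)+\beta^2 .$$
Choose $q=\lceil4\Delta/(a\alpha)\rceil$ and $\sqrt{s_q}=16\beta/(a\alpha)$. Adding (8) gives
$$(1+a)\|y\|^2\le(1+a/2)\,\alpha B+(\beta+\sqrt{s_1})\,T+\beta^2+s_1 .$$
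Hence the pair
$$\alpha'=\frac{1+a/2}{1+a}\,\alpha,\qquad\beta'=\beta+\sqrt{s_1}\le\beta e^{C\Delta/\alpha}$$
is valid. Under iteration $\alpha$ decreases geometrically, so $\log\beta$ stays below $C\Delta/\alpha$. The theorem follows. ■

## 6. LAGRANGIAN RELAXATION

We use Gaussian concentration in the following form [21]. An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$.

**Proof of Theorems 1 and 2.** For $J\ge1$ put
$$\Phi(J)=\big(J/\sqrt\rho+p(\rho)\big)^{1/2}\qquad\text{or}\qquad\Phi(J)=J\sqrt{\Delta/\log m},$$
respectively. In both cases $\Phi(J)/J$ is nonincreasing. We may assume that $m$ is large and $\Phi(U)<1$. Since $R(v)\le m^{1/4}$, this implies $U\le m$ and $\Phi(U)\ge m^{-1/16}$.

*The expected increment.* Put $h=m^{-1/4}$ and fix $\lambda$. Let $X(\lambda)$ be the almost surely unique $\lambda$-optimal cut, and let $Y=X(\lambda+h)-X(\lambda)$. We claim that
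$$\mathbb E\langle\mathbf 1,Y\rangle\le Cm\,\Phi(U). \tag{9}$$

Write $w=\bar w-(\eta^1+\eta^2)/\sqrt2$ with independent standard Gaussian vectors $\eta^1,\eta^2$, and condition on $\eta^1$. Apply Proposition 1 to the objectives $\sqrt2(w-\lambda\mathbf 1)$ and $\sqrt2(w-(\lambda+h)\mathbf 1)$, taken at two arbitrary values of $\eta^2$. It shows that $X(\lambda)$ and $X(\lambda+h)$ define compatible states on the subdivision $H$. Their field is $\eta^2$, padded with independent Gaussians on $V$. Here
$$N\le3m,\qquad T=\sqrt2\,hm,\qquad\mathbb EB\le CmJ^2,\qquad\text{where }J=U+|\lambda| .$$

Let $\bar Y=\mathbb E[Y\mid\eta^1]$. Then
$$\mathbb E\|\bar Y\|^2\le Cm\,\Phi(J)^2. \tag{10}$$
In the planar case, use Theorem 5 with $\alpha$ chosen so that $e^{C\Delta/\alpha}=m^{1/8}$. If this $\alpha$ exceeds one, (10) is trivial.

In the general case, use Theorem 4 with $\varepsilon=h$ and threshold $\rho/2$. This suffices because $R_h(e)\ge R(v)/2$ for either end $v$ of $e$. To see this, extend a function on $V$ to $H$ by giving each edge the value of one of its ends, choosing $v$ for $e$. The energy is unchanged, and the squared norm is at most $2\sum_a\deg(a)f(a)^2$.

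If $|\lambda|\le2U$, then (9) follows from (10) by the Cauchy–Schwarz inequality. Suppose that $|\lambda|>2U$. Optimality gives
$$\lambda\langle\mathbf 1,Y\rangle\le\langle w,Y\rangle\le(\lambda+h)\langle\mathbf 1,Y\rangle,$$
so $\mathbb E\langle\mathbf 1,Y\rangle\le2|\mathbb E\langle w,Y\rangle|/|\lambda|$. By the symmetry between $\eta^1$ and $\eta^2$, and then by (10),
$$|\mathbb E\langle w,Y\rangle|=|\mathbb E\langle\bar w-\sqrt2\,\eta^1,\bar Y\rangle|\le CUm\,\Phi(J)\le CJm\,\Phi(U).$$
Since $J\le2|\lambda|$, (9) follows again.

*All multipliers at once.* Let $\psi(\lambda)=\max_x\langle\lambda\mathbf 1-w,x\rangle$. This function is convex, and the cardinality of a $\lambda$-optimal cut is a subgradient at $\lambda$. Its breakpoints satisfy $|\lambda|\le\|w\|_1$. By Markov's inequality, $\|w\|_1\le m^4$ except with probability $2/m^2$.

For fixed $\lambda$, the value $\psi(\lambda)$ is $\sqrt m$-Lipschitz in the noise. Consider the grid points $\lambda_i=ih/3$ in $[-m^4-1,m^4+1]$. With probability at least $1-1/m$, we have $\|w\|_1\le m^4$ and every $\psi(\lambda_i)$ is within $4\sqrt{m\log m}$ of its mean.

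For $\lambda\in[\lambda_i,\lambda_{i+1}]$, all subgradients of $\psi$ lie between its secant slopes on $[\lambda_{i-1},\lambda_i]$ and on $[\lambda_{i+1},\lambda_{i+2}]$. The expected difference of these slopes is at most $\mathbb E(|X(\lambda_{i+2})|-|X(\lambda_{i-1})|)$, which is bounded by (9). On the event above, therefore,
$$\mathrm{Jump}(G,w)\le Cm\,\Phi(U)+48\,m^{3/4}\sqrt{\log m}\le Cm\,\Phi(U).\qquad■$$

**Proof of Corollary 1.** By Theorem 1 it suffices to show that $p(\rho)\to0$ for each fixed $\rho$. By compactness we may assume that the graphs converge locally.

A recurrent rooted graph has a finitely supported function with values in $[0,1]$, equal to one at the root, whose energy is less than $1/(2\rho)$. For large $d$, the limit has such a function supported within distance $d$ of the root with probability close to one. This event is determined by the ball of radius $d+1$, so it holds at most vertices of the finite graphs.

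At these vertices the grounding term in the definition of $R(v)$ tends to zero, so eventually $R(v)\ge\rho$. Since the degrees are bounded, $p(\rho)\to0$. ■

### 6.1. A Planar Instance with a Linear Jump

**Proof of Theorem 3.**

*The graph.* Let $n=2^q$. Place *terminals* $i\in\mathbb Z_n$ in order on a circle, in general position, and join consecutive terminals. For each integer $j$ with $\log_2q\le j\le q-2$, put $b_j=\lceil(j+\log_2q)/2\rceil\le j$. Draw the chords
$$\{i,i+2^j\},\qquad i\equiv2^{b_j-1}\pmod{2^{b_j}},$$
which we call the chords of order $j$. Turn all crossings into vertices, and call the resulting planar graph $M$.

A terminal lies on chords of at most two orders, hence on at most four chords. There are at most $n/\sqrt{2^jq}$ chords of order $j$, and at most $\sqrt{2^j/q}$ of them pass over any given terminal. So a chord of order $j$ crosses $O(\sqrt{2^j/q})$ chords of order at most $j$. Each order thus contributes $O(n/q)$ crossings, and $M$ has $O(n)$ edges.

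Let $A\subseteq V(M)$ be a set whose terminals form a circular interval $I$ with $1\le|I|\le n/2$. Then
$$|\delta_M(A)|\ge\tfrac14\sqrt{|I|/q}. \tag{11}$$
For $|I|<4q$ this holds because $M$ is connected. Otherwise take $j=\lfloor\log_2|I|\rfloor-1$. The chords of order $j$ that start among the last $2^j$ terminals of $I$ end outside $I$. They form $2^{j-b_j}\ge\frac14\sqrt{|I|/q}$ edge-disjoint paths.

The graph $G$ consists of two copies of $M$, with corresponding terminals joined by *contact edges*. It is planar, has maximum degree at most 7, and has $m=\Theta(n)$ edges. The contact edges have mean weight zero; call their weights $\xi_i$. All other edges have mean weight $U=K\sqrt{q\log q}$, where $K$ is a large constant.

We consider multipliers with $|\lambda|\le\lambda_0=\sqrt{(\log q)/n}$. With probability $1-o(1)$, every noncontact edge has $w_e-\lambda\ge U/2$ throughout this window. We condition on noncontact weights with this property.

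*Two competing families of cuts.* A *flip* is a set $A$ as in (11), in either copy of $M$. Write $I(A)$ for its interval. By (11), its cost satisfies
$$d(A):=\sum_{e\in\delta_M(A)}(w_e-\lambda)\ge\frac K8\sqrt{|I(A)|\log q}.$$
For $t\in\{0,1\}$ and a family $\mathcal A$ of flips, let $x_i\in\{0,1\}$ be the parity of $t+|\{A\in\mathcal A:i\in I(A)\}|$. Put
$$\Gamma_t(\lambda)=\min_{\mathcal A}\Big(\sum_{A\in\mathcal A}d(A)+\sum_i(\xi_i-\lambda)x_i\Big).$$

In the window, the optimal value of $\langle w,x\rangle-\lambda|x|$ over all cuts equals $\min\{\Gamma_0,\Gamma_1\}$. Indeed, take the symmetric difference of the flips, together with one whole copy of $M$ if $t=1$. This shore has no larger cost than the family.

Conversely, within each copy a cut is a disjoint union of minimal cuts. Both sides of a minimal cut are connected, so by planarity each side meets the terminals in a circular interval. For each minimal cut take a side with at most $n/2$ terminals, and discard the sides with none. With the appropriate $t$, this family has no larger cost than the cut.

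*Few terminals are flipped.* Fix $t$ and $\lambda=\pm\lambda_0$. For $\zeta\in\mathbb R^n$ put
$$\Theta_t(\zeta)=\min_{\mathcal A}\Big(\sum_{A\in\mathcal A}d(A)+\sum_i\zeta_i(x_i-\tfrac12)\Big).$$
Let $\zeta^I$ be $\zeta$ with its signs reversed on $I$, and set $Z_I=\Theta_t(\xi^I-\lambda\mathbf 1)$.

Suppose that a family optimal for $\zeta=\xi-\lambda\mathbf 1$ contains a flip $A$ with interval $I$. Removing $A$ shows that $\Theta_t(\zeta^I)\le\Theta_t(\zeta)-d(A)$. Hence
$$Z_\emptyset-Z_I\ge d(A)-\lambda_0|I|\ge(K/8-1)\sqrt{|I|\log q}. \tag{12}$$

Condition on $\xi$ outside $I\triangle I'$. Then $Z_I-Z_{I'}$ has mean zero and is $\sqrt{|I\triangle I'|}$-Lipschitz. So the process $Z_I$ has sub-Gaussian increments for the metric $\sqrt{|I\triangle I'|}$.

Consider $\emptyset$ and the intervals of length at most $\ell$ that contain a given terminal. In this metric they have covering numbers at most $(C\sqrt\ell/\epsilon)^4$. Dudley's tail inequality [23, Theorem 8.1.6] bounds the oscillation of such a process by $C$ times the sum of its entropy integral and $u$ times the diameter, with probability at least $1-2e^{-u^2}$. Here it gives
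$$\sup_I|Z_I-Z_\emptyset|\le C\sqrt\ell\,(1+u).$$

Take $u=\sqrt{2\log q}$ and sum over the $q$ dyadic values of $\ell$. For large $K$, (12) shows that a given terminal lies in a flip of some optimal family with probability at most $2/q$. By Markov's inequality, with probability $1-o(1)$ at most $n/8$ terminals do so.

Comparison with the empty family also gives $\sum_Ad(A)\le\sum_i|\xi_i-\lambda|$, which is at most $2n$ with probability $1-o(1)$. Hence $\sum_A|\delta_M(A)|\le4n/U\le n/8$.

*The jump.* Each $\Gamma_t$ is concave, and $-\sum_A|\delta_M(A)|-\sum_ix_i$ is a supergradient whenever $\mathcal A$ is optimal. Apply the estimates above to $t=0$ at $\lambda_0$ and to $t=1$ at $-\lambda_0$. By concavity, inside the window all slopes of $\Gamma_0$ are at least $-n/4$, and all slopes of $\Gamma_1$ are at most $-3n/4$.

At $\lambda=0$ we have $\Gamma_1-\Gamma_0=\Theta_0(-\xi)-\Theta_0(\xi)$. This has mean zero and is $\sqrt n$-Lipschitz. With probability $1-o(1)$ its absolute value is therefore less than $n\lambda_0/2=\frac12\sqrt{n\log q}$.

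So $\Gamma_0$ and $\Gamma_1$ cross inside the window. At the crossing the slope of their minimum changes by at least $n/2$, and hence $\mathrm{Jump}(G,w)\ge n/2$. ■

## 7. SPIN SYSTEMS AND FINAL REMARKS

Theorems 4 and 5 use only inequality (2), which is not special to cuts.

Consider a possibly infinite graph of maximum degree $\Delta$ whose vertices carry spins from a finite set. Let $S$ be a set of $N$ vertices that is left by $\varepsilon N$ edges, where $0<\varepsilon\le1/2$. Let $H$ be the subgraph induced by $S$. The spins outside $S$ are fixed, and a configuration $\sigma$ has Hamiltonian
$$\sum_vh_v(\sigma)-\sum_{v\in S}\eta_vf_v(\sigma),$$
from which terms that do not involve $S$ are omitted. Here $\eta$ is standard Gaussian, $|h_v|\le J$ with $J\ge1$, and $0\le f_v\le1$. Both $h_v$ and $f_v$ depend only on the spins within distance $d$ of $v$.

**Corollary 2.** *Fix an inverse temperature $\beta\in(0,\infty]$. Let $X_v$ and $X'_v$ be the Gibbs expectations of $f_v$ under two boundary conditions, which may depend measurably on $\eta$. Then for every $\rho>0$,*
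$$\frac1N\sum_{v\in S}(\mathbb EX_v-\mathbb EX'_v)^2\le\frac{C_{\Delta,d}\,J}{\sqrt\rho}+\frac{|\{v:R_\varepsilon(v)<\rho\}|}N .$$
*If $H$ is planar, the left side is also at most $C_{\Delta,d}\,J^2/\log(1/\varepsilon)$.*

**Proof.** Fix $A\subseteq S$, and let $A^\circ$ consist of the vertices whose ball of radius $d$ lies in $A$. Let $a(\eta)$ be the sum of $J+|\eta_v|$ over the vertices whose ball meets both $A$ and its complement, with $\eta_v=0$ outside $S$. Put
$$\Psi(\eta)=\frac1\beta\log\sum_{\sigma_A}\exp\Big(-\beta\sum_{v\in A^\circ}(h_v-\eta_vf_v)\Big),$$
with the limiting meaning for $\beta=\infty$.

Given the spins outside $A$, the remaining terms of the Hamiltonian that involve $A$ total at most $a(\eta)$ in absolute value. Including them gives a convex function of the fields on $A^\circ$ that is within $a(\eta)$ of $\Psi$. The conditional expectations of the $f_v$ form a subgradient of this function. Averaging over the outside spins yields
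$$\Psi(\eta')-\Psi(\eta)\ge\sum_{v\in A^\circ}(\eta'_v-\eta_v)X_v-2a(\eta).$$

Add the corresponding inequality for $X'$, and restore the terms of $A\setminus A^\circ$. The left side of (2) is then at least $-3a(\eta)-3a(\eta')$.

Each vertex counted in $a$ lies within distance $d$ of a link of $\partial A$ or of an edge leaving $S$. Charge it to $c$ in the first case and to $r$ in the second. This gives compatible states with $B\le C_{\Delta,d}J^2N$ and $T\le C_{\Delta,d}J\varepsilon N$. Theorem 4 gives the first bound. Theorem 5 with $e^{C\Delta/\alpha}=\varepsilon^{-1/2}$ gives the second, which is trivial if this $\alpha$ exceeds one. ■

Thus, on graphs of bounded degree, the disorder-averaged influence of the boundary vanishes along any sequence of domains with $\varepsilon\to0$ and recurrent local limits. Neither monotonicity nor translation invariance is needed.

**Remark 1.** The results have four limitations.

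- The noise is Gaussian, so the discrete uniform weights of the experiments in [6] are not covered.
- Recurrence is shown to be sufficient for sublinear jumps. We do not claim that it is necessary.
- Theorem 3 shows that the joint dependence on $U$ and $m$ in Theorem 2 is nearly optimal. It does not determine the worst-case jump for fixed $U$.
- We do not decide whether planar min k-cardinality cut with arbitrary binary weights is solvable in polynomial time.
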